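# Pseudo-Bayesian Robust PCA without Spurious Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust PCA splits a data matrix into a low-rank part and sparse outliers. Oh, Matsushita, Kweon and Wipf proposed a pseudo-Bayesian objective for this task, and argued that it keeps the global optimum of the NP-hard rank-plus-$\ell_0$ problem while removing some local minima. We show that bad local minima remain in that objective. We then give a variant, with a learned noise scale for each row and column, for which all stationary points can be controlled. For every large $n\times n$ data matrix, every stationary point has rank-plus-$\ell_0$ cost $O(\mathrm{OPT})$. Up to the noise floor, it also agrees with each optimal decomposition outside $O(\mathrm{OPT}/\sqrt n)$ rows and columns. Now suppose the low-rank part has rank $r$ and is in general position, and a fraction of order $1/r$ of each row and column is corrupted arbitrarily. Then, for suitable weights and a small noise floor, every stationary point has the true rank and the true outlier support. Neither result assumes incoherence, randomness or a bounded condition number.

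## 1 INTRODUCTION

Robust principal component analysis (RPCA) starts from a matrix $Y=Z+E\in\mathbb R^{n\times m}$, where $Z$ has low rank and $E$ holds a few errors of arbitrary size. The ideal estimator solves

$$\min_{Z,E}\ w\cdot\operatorname{rank}[Z]+\|E\|_0\quad\text{s.t.}\quad Y=Z+E,\tag{1}$$

with $w=\max(n,m)$ as the customary weight. This problem is NP-hard. Its usual relaxation, principal component pursuit (PCP) [2], [3], is

$$\min_{Z,E}\ \sqrt{\max(n,m)}\,\|Z\|_*+\|E\|_1\quad\text{s.t.}\quad Y=Z+E.\tag{2}$$

PCP needs the singular vectors of $Z$ to be spread out. Otherwise it can fail even on uncorrupted data.

Oh et al. [1] introduced a non-convex alternative, pseudo-Bayesian RPCA (PB-RPCA), which performs much better in their experiments. Their main theoretical result [1, Proposition 2] makes two assertions. First, under a mild condition, global minimizers of the objective solve (1) as the noise variance vanishes. Second, each outlier support pattern can be escaped for *some* values of the remaining hyperparameters. This leaves open where a descent method actually stops.

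We answer that question for a modified objective. Section 2 reviews earlier guarantees, Section 3 derives the objective and an algorithm, Section 4 states the results, and Section 5 gives examples. All proofs are in the Appendix. The contributions are as follows:

- We show that the objective of [1] has spurious local minima even for a rank-one matrix with two outliers. We also give a $3\times3$ counterexample to the first assertion above, as printed.
- For the new objective we prove a guarantee that covers *every* stationary point and *every* data matrix (Proposition 2).
- We prove that every stationary point identifies the exact rank and support when the outlier fraction is below a constant times $1/(\mu_0r)$ (Proposition 3). Here $\mu_0$ depends only on the linear dependencies among the rows and among the columns of $Z$. It never exceeds the coherence $\mu$, and it equals $1$ in general position, where $\mu$ can be of order $n/r$.

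## 2 RECENT WORK

Call a rank-$r$ matrix $\mu$-incoherent if its row and column leverage scores are at most $\mu r/n$ and $\mu r/m$. These scores are the diagonal entries of the projectors onto its column and row spaces. Let $\alpha$ bound the fraction of outliers in each row and column.

For arbitrary outliers, convex programming [4] and alternating projections [5] succeed when $\alpha$ is below a constant times $1/(\mu r)$. Larger fractions are possible with random support and a stronger incoherence condition [2]. We do not address that model.

Less is known about whole landscapes. The strongest published result for general rank that we know is due to Ge, Jin and Zheng [6, Theorem 5]. Their factorized objective, which is given the true rank, has no spurious local minima when $\alpha\mu r\,\mathrm{cond}(Z)^5$ is below a constant. Fattahi and Sojoudi [7] treat non-negative rank-one matrices. Gong, Lai and Ma [8] describe the geometry near the true factors under incoherence and random support.

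PB-RPCA builds on the empirical Bayesian method of Wipf [9]. It minimizes

$$\vec y^{\,\top}\Sigma_y^{-1}\vec y+\sum_j\log\left|\Psi_c+\tfrac12\Gamma_{\cdot j}+\tfrac\lambda2I\right|+\sum_i\log\left|\Psi_r+\tfrac12\Gamma_{i\cdot}+\tfrac\lambda2I\right|\tag{3}$$

over $\Psi_c,\Psi_r\succeq0$ and $\Gamma=(\gamma_{ij})\ge0$. Here $\Sigma_y=\Psi_r\otimes I+I\otimes\Psi_c+\operatorname{diag}[\vec\gamma]+\lambda I$, and $\Gamma_{\cdot j},\Gamma_{i\cdot}$ are the diagonal matrices formed from a column and a row of $\Gamma$. The estimates of $Z$ and $E$ are the associated posterior means.

Several of our ingredients are known:

- Flattening leverage scores by diagonal scaling goes back to Barthe [12] and Forster [13]. Our Lemma 5 is a version of their results and of the reweighting theorem of Cohen et al. [11].
- Wang, Zhang and Zhang [10] proposed such weighting for coherent matrix completion and RPCA.
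- Estimating a scale jointly with the parameters is classical in robust statistics [14].
- Linearizing log-determinant penalties appears in [15] and is suggested for RPCA in [9].
- Our entrywise error estimate is in the spirit of [5].

What is new here is that stationarity in the scales rules out spurious solutions.

## 3 A RESCALED PSEUDO-BAYESIAN ALGORITHM

We give entry $(i,j)$ its own noise variance $\lambda/(u_iv_j)^2$, where $u\in(0,1]^n$ and $v\in(0,1]^m$ are learned. Thus $\lambda$ becomes a noise floor. A Gaussian likelihood would charge $-2m\log u_i$ for raising the noise in row $i$. We replace $m$ by a budget $k$, and use a budget $k'$ for columns.

### 3.1 Algorithm Derivation

**Basic Model:** Write $D_u=\operatorname{diag}[u]$. We work with the scaled matrices

$$X=\lambda^{-1/2}D_uYD_v,\qquad K=\lambda^{-1/2}D_uZD_v,\qquad S=\lambda^{-1/2}D_uED_v,\tag{4}$$

and the residual $R=X-K-S$. For $\Psi\succeq0$ let

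$$q(K,\Psi)=\sup_V\ 2\langle V,K\rangle-\langle VV^\top,\Psi\rangle .$$

This jointly convex function equals $\operatorname{tr}[K^\top\Psi^\dagger K]$ if $\operatorname{range}K\subseteq\operatorname{range}\Psi$, and $+\infty$ otherwise.

**Pseudo-Bayesian Objective:** For $\xi=(K,S,\Psi_c,\Psi_r,\Gamma,u,v)$ define

$$\begin{aligned}\mathcal L(\xi)={}&\|R\|_F^2+q(K,\Psi_c)+q(K^\top,\Psi_r)+\sum_{i,j}q(S_{ij},\gamma_{ij})+\Phi\\&-2k\sum_i\log u_i-2k'\sum_j\log v_j.\end{aligned}\tag{5}$$

To specify $\Phi$, put $C_j=I+2\Psi_c+\Gamma_{\cdot j}$, $C_i'=I+2\Psi_r+\Gamma_{i\cdot}$ and $\theta=\min\{1,w/\max(n,m)\}$. Then

$$\begin{aligned}\Phi={}&\theta\sum_j\log|C_j|+\theta\sum_i\log|C_i'|+2(1-\theta)\sum_{i,j}\log(1+\gamma_{ij})\\&+(w-\theta m)\log|I+2\Psi_c|+(w-\theta n)\log|I+2\Psi_r|.\end{aligned}\tag{6}$$

In the setting $w=n=m$ of [1, Proposition 2], only the first two sums remain. They are the log-determinant terms of (3), up to a constant, with hyperparameters measured in units of $\lambda$. If also $u=v=\mathbf 1$, then (5) is (3) with its data term replaced by the upper bound [1, Eqs. (15), (17)], from which the PB-RPCA hyperparameter updates are derived. The other terms of (6) allow a general weight $w$.

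The function $\Phi$ is concave. The objective $\mathcal L$ is non-negative and has compact sublevel sets, so it has a minimizer.

**Update Rules:** We alternate two convex steps. The first, *balancing*, minimizes $\mathcal L$ over the transformations

$$\begin{gathered}u\to D_au,\quad v\to D_bv,\quad K\to D_aKD_b,\quad S\to D_aSD_b,\\ \Psi_c\to D_a\Psi_cD_a,\quad\Psi_r\to D_b\Psi_rD_b,\quad\gamma_{ij}\to a_i^2b_j^2\gamma_{ij},\end{gathered}\tag{7}$$

where $a,b$ are positive vectors that keep $u,v\le\mathbf 1$. These transformations leave $Z$ and $E$ unchanged.

Under (7), the quadratic terms are polynomials in $a_i^2,b_j^2$ with non-negative coefficients. So are the determinants, by expansion in principal minors. Hence the step is convex in $(\log a,\log b)$, and its minimum is attained. Call $\xi$ *balanced* if this step cannot lower $\mathcal L$.

The second step fixes $u,v$ and replaces $\Phi$ by its tangent at the current point, which gives a convex upper bound on $\mathcal L$. The gradients of $\Phi$ with respect to $\Psi_c$ and $\gamma_{ij}$ are

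$$\begin{aligned}G_c&=2\theta\sum_jC_j^{-1}+2(w-\theta m)(I+2\Psi_c)^{-1},\\ g_{ij}&=\theta(C_j^{-1})_{ii}+\theta(C_i'^{-1})_{jj}+\frac{2(1-\theta)}{1+\gamma_{ij}},\end{aligned}\tag{8}$$

and $G_r$ is analogous to $G_c$. For given $K,S$, the upper bound is minimized by

$$\Psi_c=G_c^{-1/2}\big(G_c^{1/2}KK^\top G_c^{1/2}\big)^{1/2}G_c^{-1/2},\qquad\gamma_{ij}=|S_{ij}|/\sqrt{g_{ij}},\tag{9}$$

and the analogous $\Psi_r$. What remains is the weighted PCP problem

$$\min_{K,S}\ \|X-K-S\|_F^2+2\|G_c^{1/2}K\|_*+2\|KG_r^{1/2}\|_*+2\sum_{i,j}\sqrt{g_{ij}}\,|S_{ij}|.\tag{10}$$

Let $\operatorname{gap}(\xi)$ be $\mathcal L(\xi)$ minus the minimum of the upper bound. A balanced point is *stationary* if its gap is zero, and *near-stationary* if its gap is at most $1/w$. By convexity of the two steps, $\mathcal L$ decreases at first order along some feasible path from any non-stationary point. Thus all local minima and first-order saddle points are stationary.

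---

**Algorithm 1** Rescaled Pseudo-Bayesian Robust PCA.

**Input:** $Y$, parameters $\lambda,w,k,k'$, and any $\xi$ with $\mathcal L(\xi)<\infty$.

1. Balance $\xi$ using (7).
2. Compute (8) and solve (10). If $\operatorname{gap}(\xi)\le1/w$, stop.
3. Replace $K,S$ by the solution of (10), apply (9), and return to step 1.

**Output:** $Z$ and $E$, obtained from the last balanced point by (4).

---

## 4 ANALYSIS OF THE RESCALED OBJECTIVE

We first explain why the objective has to change. We then treat arbitrary data, exact recovery and convergence in turn.

**Fixed Scales:** The conclusions we are after are false for (3).

**Proposition 1.** *Let $w=n=m$.*

- *For $n=3$ and $Y=e_1(e_1+e_2)^\top$, the unique solution of (1) is $(0,Y)$. The estimates from global minimizers of (3) do not converge to it as $\lambda\to0$.*
- *Suppose the column space of $Y$ contains no coordinate vector. For all small $\lambda$, both (3) and the restriction of (5) to $u=v=\mathbf 1$ have a local minimizer with $E=0$. At these minimizers, $Z\to Y$ as $\lambda\to0$.*

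The first example satisfies the hypothesis $\operatorname{rank}[Z]+\max_j\|E_{\cdot j}\|_0<n$ of [1, Proposition 2]. The discrepancy arises because (3) charges an outlier in both of its sums, while a unit of rank need only be charged in one.

The second part applies to $Y=\mathbf 1\mathbf 1^\top+(e_1+e_2)e_1^\top$ for $n\ge4$. There, two outliers are absorbed into the low-rank estimate.

**Arbitrary Data:** From now on, $\delta>0$ is a sufficiently small absolute constant, and we assume

$$k,k'\ge\delta^{-2},\qquad kk'\le\delta^2w.\tag{11}$$

For large square matrices, one admissible choice is $w=n$ and $k=k'=\delta\sqrt n$. It uses no information about the data. Our first main result is the following.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $\lambda>0$, let $Y=Z^*+E^*$ be any decomposition of any matrix, and put $c=w\operatorname{rank}[Z^*]+\|E^*\|_0$.*

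- *For each near-stationary point, there are sets $\mathcal I$ of at most $C_0c/k$ rows and $\mathcal J$ of at most $C_0c/k'$ columns such that*
$$|Z_{ij}-Z^*_{ij}|\le\sqrt\lambda,\qquad|E_{ij}-E^*_{ij}|\le3\sqrt\lambda\qquad(i\notin\mathcal I,\ j\notin\mathcal J).$$
- *If the point is stationary, then $w\operatorname{rank}[Z]+\|E\|_0\le C_0c$. Moreover, outside these rows and columns, $E_{ij}\ne0$ implies $E_{ij}^*\ne0$.*

Taking $(Z^*,E^*)$ optimal for (1), with value OPT, gives the statement in the abstract. It is informative when OPT is below a constant times $n^{3/2}$. On the exceptional rows and columns the noise level may have been raised, so $Z+E$ need not be close to $Y$ there.

**Exact Recovery:** A combinatorial condition removes the exceptional sets. Put $s=\delta^2k$ and $s'=\delta^2k'$, and write $\|\cdot\|_\infty$ for the largest absolute entry. Our second main result is the following.

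**Proposition 3.** *Let $Y=Z^*+E^*$, where $E^*$ has at most $s$ nonzeros per row and $s'$ per column. Suppose that deleting any $t\ge1$ rows of $Z^*$ lowers its rank by less than $st/w$, and deleting any $t\ge1$ columns lowers it by less than $s't/w$. Then:*

- *$(Z^*,E^*)$ is the unique solution of (1).*
- *There is a $\kappa$, depending only on $Z^*$, $s/w$ and $s'/w$, such that for every $\lambda>0$ every near-stationary point satisfies*
$$\|Z-Z^*\|_\infty\le\kappa\sqrt\lambda,\qquad\|E-E^*\|_\infty\le3\kappa\sqrt\lambda.$$
*If the row and column leverage scores of $Z^*$ are at most $s/w$ and $s'/w$, one can take $\kappa=1$.*
- *For all sufficiently small $\lambda$, every stationary point has $\operatorname{rank}[Z]=\operatorname{rank}[Z^*]$ and $\operatorname{supp}E=\operatorname{supp}E^*$.*

In [1], a wrong support can be escaped for some hyperparameter values. Under the hypotheses above and for small $\lambda$, it can be escaped for all of them.

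To compare with Section 2, let $r=\operatorname{rank}[Z^*]\ge1$. Let $\mu_0$ be the least number such that deleting $t$ rows lowers the rank by at most $\mu_0rt/n$, and deleting $t$ columns lowers it by at most $\mu_0rt/m$. For $\alpha\ge1/\min(n,m)$, choose $s=\alpha m$, $s'=\alpha n$ and $w=ss'/\delta^6$. Then (11) holds, and the hypothesis on $Z^*$ becomes

$$\alpha\,\mu_0\,r<\delta^6.\tag{12}$$

Deleting a set of rows lowers the rank by the dimension of the part of the column space supported on that set. This dimension is at most the total leverage of the set, so $\mu_0\le\mu$. Up to the absolute constant, (12) is therefore implied by the conditions of [4], [5] and [6].

It is also much weaker than those conditions. Rescaling rows and columns by nonzero factors does not change $\mu_0$. If $Z^*$ is in general position, meaning that any $r$ rows and any $r$ columns are independent, then $\mu_0=1$.

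**Convergence:** Every completed round of Algorithm 1 lowers $\mathcal L\ge0$ by more than $1/w$. Hence from any start $\xi_0$ it reaches a near-stationary point within $1+w\mathcal L(\xi_0)$ rounds.

For example, start with all matrices zero, $v=\mathbf 1$ and $u_i=\min\{1,\sqrt\lambda/\|Y\|_F\}$. Then

$$\mathcal L(\xi_0)\le1+2kn\log_+\big(\|Y\|_F/\sqrt\lambda\big).$$

The number of rounds is thus logarithmic in the target accuracy. This count assumes that the convex subproblems are solved exactly.

## 5 EXAMPLES

**Coherent Matrices:** Every rank-one matrix without zero entries has $\mu_0=1$, so (12) allows a constant fraction of adversarial outliers. This includes the low-rank matrices of the hard case in [1, Section 5.1].

It also includes the $n\times n$ matrix $Z^*_{ij}=2^{-i-j}$, for which $\mu>3n/4$ and the guarantees of [4], [5], [6] allow no outliers. For $n\ge16$, PCP fails on this matrix even when $E^*=0$, because $\|Z^*\|_1<1\le\sqrt n\|Z^*\|_*$.

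**Sharpness:** As in [5], let $Y$ consist of $r$ diagonal all-ones blocks of size $b$. The decompositions $(Y,0)$ and $(0,Y)$ cannot be distinguished at $\alpha=1/r$, and $\mu_0(Y)=1$. So (12) is optimal up to the constant.

Now take $w=b^2$ and $k=k'=\delta b$, padding $Y$ with zeros if desired. Both decompositions have cost $c=rw$. For $\lambda<1/4$, each of the $rb$ nonzero diagonal entries must be exceptional for at least one of them. Hence one of them needs at least $rb/2=\delta c/(2k)$ exceptional rows and columns, whatever the estimator. The count in Proposition 2 therefore has the right order.

## 6 CONCLUSION

Learning row and column noise scales forces every stationary estimate to be incoherent and sparse in its own coordinates. This is enough to compare it with any decomposition of the data, whether or not that decomposition is incoherent. We have not optimized $\delta$, and we report no experiments. In particular, the results do not explain the very large outlier fractions handled empirically in [1].

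## APPENDIX

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\lesssim$ hides an absolute constant *independent of $\delta$*. Put $\ell=k/w$, $\ell'=k'/w$ and $\tau=s/w$. By (11),

$$s,s'\ge1,\qquad k\ell'=k'\ell\le\delta^2,\qquad\ell,\ell'\le\delta^4,\qquad1/w\le\tau\le\delta^6.$$

### Structure of Near-Stationary Points

Fix a near-stationary point with gap $\varepsilon\le1/w$. Define

$$B=(I+2\Psi_c)^{-1},\quad P=I-B,\quad Q=I-(I+2\Psi_r)^{-1},\quad J=K(\Psi_r^\dagger)^{1/2},\quad t_{ij}=\frac{\gamma_{ij}}{1+\gamma_{ij}}.$$

Then $K=J\Psi_r^{1/2}$ and $B\Psi_c=P/2$. We will use the positive semi-definite quadratic form

$$\mathcal E(x)=\|R^\top x\|^2+\|J^\top x\|^2+w\,x^\top Px.$$

Under (7), the derivative of $\mathcal L$ with respect to $\log a_i$ at $a=\mathbf 1$, $b=\mathbf 1$ is $2(\rho_i-k)$, where

$$\begin{aligned}\rho_i={}&\|R_{i\cdot}\|^2+\|J_{i\cdot}\|^2+\theta\sum_j\big(1-(C_j^{-1})_{ii}\big)+(w-\theta m)P_{ii}\\&+\theta\sum_j\gamma_{ij}(C_i'^{-1})_{jj}+2(1-\theta)\sum_jt_{ij}.\end{aligned}\tag{13}$$

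Since the point is balanced,

$$\rho_i\le k\ \text{ for all }i,\qquad\text{and}\qquad\rho_i<k\ \Rightarrow\ u_i=1.\tag{14}$$

The same holds for columns, with $k'$ and $v$.

**Lemma 1.**

*(a) $\mathcal E(e_i)\le k$ and $\sum_jt_{ij}\le k$. In particular, $P_{ii}\le\ell$. Likewise $\|R_{\cdot j}\|^2\le k'$, $\sum_it_{ij}\le k'$ and $Q_{jj}\le\ell'$.*

*(b) $G_c=2wB-B\Lambda B$ with $0\preceq\Lambda\preceq4kI$. Hence $wB\preceq G_c\preceq2wB$. The analogous statement holds for $G_r$.*

*(c) $1\le(1+\gamma_{ij})g_{ij}\le2$.*

*(d) $\rho_i\lesssim\mathcal E(e_i)+\sum_jt_{ij}$.*

*Proof.* (a) Since $C_j\succeq B^{-1}$ and $C_j\succeq I+\Gamma_{\cdot j}$, we have $1-(C_j^{-1})_{ii}\ge\max\{P_{ii},t_{ij}\}$. Insert this in (13) and use (14). Columns are symmetric.

(b) Let $T_j=\operatorname{diag}[t_{\cdot j}]$. The Woodbury identity gives

$$C_j^{-1}=B-B\Lambda_jB,\qquad\Lambda_j=T_j^{1/2}\big(I-T_j^{1/2}PT_j^{1/2}\big)^{-1}T_j^{1/2}.\tag{15}$$

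As $\operatorname{tr}[T_jP]\le k'\ell\le1/2$, we have $0\preceq\Lambda_j\preceq2T_j$. Take $\Lambda=2\theta\sum_j\Lambda_j$. The two-sided bound follows from $B^2\preceq B$ and $4k\le w$.

(c) The upper bound follows from $(C_j^{-1})_{ii},(C_i'^{-1})_{jj}\le1/(1+\gamma_{ij})$.

For the lower bound, first set $\gamma_{ij}$ to zero in $C_j$. By (15), the $i$th diagonal entry of the inverse is then at least $1-P_{ii}-2\sum_{i'}P_{ii'}^2\ge1-3\ell\ge1/2$. Restoring $\gamma_{ij}$ by the Sherman–Morrison formula gives $(C_j^{-1})_{ii}\ge1/(2+\gamma_{ij})$. The same holds for $(C_i'^{-1})_{jj}$, and (8) gives the claim.

(d) By (15), the third and fourth terms of (13) add up to

$$wP_{ii}+\theta\sum_j(B\Lambda_jB)_{ii}\le wP_{ii}+2\sum_j\Big(t_{ij}+\sum_{i'}P_{ii'}^2t_{i'j}\Big)\le(w+2k)P_{ii}+2\sum_jt_{ij}.$$

The last two terms of (13) total at most $2\sum_jt_{ij}$. $\square$

**Lemma 2.** *There is a matrix $W=W_c+W_r$ with $W_cW_c^\top\preceq G_c$, $W_r^\top W_r\preceq G_r$ and $W_{ij}^2\le g_{ij}$, and there are $\Delta_c,\Delta_r,\Delta_{ij}$, such that*

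$$K=\Psi_cW_c+\Psi_c^{1/2}\Delta_c,\qquad J=W_r\Psi_r^{1/2}+\Delta_r,\qquad S_{ij}=\gamma_{ij}W_{ij}+\sqrt{\gamma_{ij}}\,\Delta_{ij}.$$

*With $\varepsilon_{ij}=\Delta_{ij}^2+\gamma_{ij}(g_{ij}-W_{ij}^2)$, the gap is the following sum of non-negative terms:*

$$\begin{aligned}\varepsilon={}&\|R-W\|_F^2+\|\Delta_c\|_F^2+\|\Delta_r\|_F^2+\sum_{i,j}\varepsilon_{ij}\\&+\langle G_c-W_cW_c^\top,\Psi_c\rangle+\langle G_r-W_r^\top W_r,\Psi_r\rangle.\end{aligned}\tag{16}$$

*Proof.* Let $W$ be the residual at a solution of (10). The subgradient conditions give the splitting and the three inequalities. They also show that the optimal value of (10) is $2\langle W,X\rangle-\|W\|_F^2$. Substituting $X=R+K+S$ gives

$$\begin{aligned}\varepsilon={}&\|R-W\|_F^2+\big[q(K,\Psi_c)-2\langle W_c,K\rangle+\langle G_c,\Psi_c\rangle\big]\\&+\big[q(K^\top,\Psi_r)-2\langle W_r,K\rangle+\langle G_r,\Psi_r\rangle\big]\\&+\sum_{i,j}\big[q(S_{ij},\gamma_{ij})-2W_{ij}S_{ij}+g_{ij}\gamma_{ij}\big].\end{aligned}$$

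Complete the square in each bracket. $\square$

Lemmas 1 and 2 give $\|W_c\|,\|W_r\|\le\sqrt{2w}$ and $\|\Psi_c^{1/2}W_c\|,\|W_r\Psi_r^{1/2}\|\le\sqrt w$. Consequently,

$$\|R\|_\infty\le2,\qquad\|R\|,\|J\|\lesssim\sqrt w,\qquad\mathcal E(x)\lesssim w\|x\|^2.\tag{17}$$

The next lemma shows that $K$ and $R$ cannot cancel each other.

**Lemma 3.**

*(a) If $\|x\|\le1$, then $\mathcal E(x)\lesssim s+\|(K+R)^\top x\|^2$.*

*(b) If $\varepsilon=0$ and $x$ is a unit eigenvector of $\Psi_c$ with positive eigenvalue, then $\mathcal E(x)\ge w$.*

*Proof.* (a) Put $y=K^\top x$, $f=(K+R)^\top x$ and $z=\|\Psi_c^{1/2}x\|$. Expanding $f^\top y$ and using $\|R-W\|\le1$ gives

$$\|y\|^2+x^\top W_ry+x^\top W_cy\le(\|f\|+1)\|y\|.\tag{18}$$

Since $W_rK^\top=(J-\Delta_r)J^\top$, the second term is at least $\frac12\|J^\top x\|^2-\frac12$.

For the third term, write

$$W_cK^\top=G_c\Psi_c+\Xi\Psi_c^{1/2},\qquad\Xi=W_c\Delta_c^\top-(G_c-W_cW_c^\top)\Psi_c^{1/2}.\tag{19}$$

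By (16), $\|\Xi\|\le2\sqrt{2w\varepsilon}\le3$ and $\|\Psi_c^{1/2}\Xi\|\le\sqrt{w\varepsilon}+\varepsilon\le2$. Lemma 1(b) gives $G_c\Psi_c=wP-\frac12B\Lambda P$. Therefore

$$x^\top W_cy\ge w\,x^\top Px-2k\sqrt{x^\top Px}-3z\ge\frac w2x^\top Px-\frac{2k^2}w-3z.$$

To bound $z$, multiply (19) by $x^\top\Psi_c$ on the left and by $x$ on the right. We have $\Psi_cG_c\Psi_c\succeq w\Psi_cB\Psi_c=\frac w2(\Psi_c-\frac12P)$, so

$$\sqrt w\,z\|y\|\ge\frac w2\Big(z^2-\frac12\Big)-2z^2.$$

Hence $z\lesssim1+\|y\|$. Since $k^2/w\le s$, (18) now yields

$$\|y\|^2+\|J^\top x\|^2+w\,x^\top Px\lesssim s+(1+\|f\|)\|y\|.$$

By Young's inequality, the left side is $\lesssim s+\|f\|^2$. The bound on $R^\top x=f-y$ follows.

(b) Let $\Psi_cx=\psi x$ with $\psi>0$. When $\varepsilon=0$, Lemma 2 gives $R=W$, $K^\top x=\psi W_c^\top x$ and $W_cW_c^\top x=G_cx$. Thus

$$x^\top W_rW_c^\top x=x^\top W_rK^\top x/\psi=\|J^\top x\|^2/\psi\ge0.$$

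It follows that $\|R^\top x\|^2\ge\|W_c^\top x\|^2=x^\top G_cx\ge w(1-x^\top Px)$. $\square$

### Comparison with a Given Decomposition

Let $Y=Z^*+E^*$, and scale $Z^*,E^*$ as in (4) to obtain $K^*,S^*$. Put

$$H=K-K^*,\qquad M=H+R=S^*-S.$$

Let $\mathcal H$ be the set of columns in which $E^*$ has more than $s'$ nonzeros, and let $\mathcal G$ be its complement. A single set subscript selects columns.

Let $\mathcal V$ be spanned by the eigenvectors of the principal submatrix $Q_{\mathcal H\mathcal H}$ with eigenvalue above $1/2$. Set

$$\mathcal U=\operatorname{range}K^*+K_{\mathcal H}\mathcal V.$$

Call $\omega\in[0,1]^n$ *admissible* if both of the following hold, with $\Omega=D_\omega$:

- $\omega_i=0$ whenever row $i$ of $E^*$ has more than $s$ nonzeros.
- The orthogonal projector $\Pi$ onto $\Omega\,\mathcal U$ has $\Pi_{ii}\le4\ell$ for all $i$.

For such $\omega$, define

$$\Theta=(I-\Pi)\Omega(K+R),\qquad\chi_i=\sum_{j\in\mathcal H}(\Theta_{ij}^2+t_{ij}).$$

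Since $(I-\Pi)\Omega K^*=0$, we also have $\Theta=(I-\Pi)\Omega M$.

**Lemma 4.** *For admissible $\omega$:*

*(a) $\|\Omega H_{\mathcal G}\|_\infty\lesssim\delta$ and $\sum_i\chi_i\lesssim k'|\mathcal H|$.*

*(b) If $\omega_i=1$, $j\in\mathcal G$ and $E_{ij}^*=0$, then $t_{ij}\le2\varepsilon_{ij}$.*

*(c) If $\omega_i=1$, $\Pi_{ii}\le\tau$ and $\chi_i\le s$, then $u_i=1$.*

*Proof.* (a) Let $h=\|\Omega H_{\mathcal G}\|_\infty$. We claim that, for $j\in\mathcal G$,

$$|\omega_iM_{ij}|\lesssim(1+h)\pi_{ij},\qquad\pi_{ij}=\mathbf 1[\omega_iE^*_{ij}\ne0]+t_{ij}+\varepsilon_{ij}.\tag{20}$$

This is trivial if $\omega_i=0$. Otherwise, the bound $|\omega_iM_{ij}|\le h+2$ suffices when $E_{ij}^*\ne0$ or $\gamma_{ij}>1$. In the remaining case,

$$|M_{ij}|=|S_{ij}|\le\sqrt2\gamma_{ij}+\sqrt{\gamma_{ij}\varepsilon_{ij}}\lesssim t_{ij}+\varepsilon_{ij}.$$

On the columns $\mathcal G$, the matrix $\pi$ has entries at most $3$, row sums at most $3k$ and column sums at most $3k'$. By (20) and the Schur test, the row norms, column norms and spectral norm of $\Omega M_{\mathcal G}$ are respectively

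$$\lesssim(1+h)\sqrt k,\qquad\lesssim(1+h)\sqrt{k'},\qquad\lesssim(1+h)\sqrt{kk'}.\tag{21}$$

By Lemma 1(a) and (17), the same bounds hold for $\Omega H_{\mathcal G}=\Omega M_{\mathcal G}-\Omega R_{\mathcal G}$, with $\sqrt w$ in place of $\sqrt{kk'}$.

Call a matrix *tame* if its row norms are $\lesssim(1+h)\sqrt k$ and its spectral norm is $\lesssim(1+h)\sqrt w$. Right multiplication by a matrix of norm at most $2$ preserves tameness. So does left multiplication by $I-\Pi$, because $\|\Pi e_i\|\sqrt w\le2\sqrt k$.

Put $A=(I-\Pi)\Omega K$ and $\bar J=(I-\Pi)\Omega J$. Then $\bar J$ and $A_{\mathcal G}=(I-\Pi)\Omega H_{\mathcal G}$ are tame.

Let $\tilde Q=\Psi_r^{1/2}(I+2\Psi_r)^{-1}$. Since $Q^2\preceq Q$ and $\tilde Q^2\preceq Q$, both $Q$ and $\tilde Q$ are contractions whose columns have norm at most $\sqrt{\ell'}$. The identity $K(I-Q)=J\tilde Q$ gives

$$A=AQ+\bar J\tilde Q.\tag{22}$$

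In particular,

$$A_{\mathcal H}(I-Q_{\mathcal H\mathcal H})=A_{\mathcal G}Q_{\mathcal G\mathcal H}+\bar J\tilde Q_{\mathcal H}$$

is tame. By the definition of $\mathcal U$, the matrix $A_{\mathcal H}$ vanishes on $\mathcal V$. On $\mathcal V^\perp$, the matrix $I-Q_{\mathcal H\mathcal H}$ has an inverse of norm at most $2$. So $A_{\mathcal H}$ is tame, and hence so is $A$.

Now (22) shows that the entries of $A$ are $\lesssim(1+h)\sqrt{k\ell'}$ in size, and that its column norms are $\lesssim(1+h)\sqrt{k'}$. From $\Omega H_{\mathcal G}=A_{\mathcal G}+\Pi\Omega H_{\mathcal G}$ we get

$$h\lesssim(1+h)\big(\sqrt{k\ell'}+\sqrt{\ell k'}\big)\le2\delta(1+h).$$

Thus $h\lesssim\delta$. The columns of $\Theta=A+(I-\Pi)\Omega R$ then have squared norm $\lesssim k'$. Together with Lemma 1(a), this bounds $\sum_i\chi_i$.

(b) Here $S_{ij}+R_{ij}=-H_{ij}$, so $|S_{ij}+W_{ij}|\lesssim\delta$. Since

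$$(1+\gamma_{ij})W_{ij}=S_{ij}+W_{ij}-\sqrt{\gamma_{ij}}\Delta_{ij},$$

we obtain $(1+\gamma_{ij})W_{ij}^2\lesssim\delta^2$. For small $\delta$ this quantity is at most $1/2$. Lemma 1(c) then gives $\varepsilon_{ij}\ge\gamma_{ij}(g_{ij}-W_{ij}^2)\ge t_{ij}/2$.

(c) By (b), $\sum_{j\in\mathcal G}\pi_{ij}\lesssim s$. Hence row $i$ of $\Omega M_{\mathcal G}$ has squared norm $\lesssim s$. By (21), row $i$ of $\Pi\Omega M_{\mathcal G}$ has squared norm $\lesssim\tau kk'\le s$. Adding $\chi_i\le s$ gives

$$\|\Theta_{i\cdot}\|^2+\sum_jt_{ij}\lesssim s.$$

Apply Lemma 3(a) to $x=\Omega(I-\Pi)e_i=e_i-\Omega\Pi e_i$, for which $x^\top(K+R)=\Theta_{i\cdot}$. With (17), this gives

$$\mathcal E(e_i)\le2\mathcal E(x)+2\mathcal E(\Omega\Pi e_i)\lesssim s+w\tau=2s.$$

By Lemma 1(d), $\rho_i\lesssim s=\delta^2k$. So $\rho_i<k$, and (14) gives $u_i=1$. $\square$

It remains to find admissible weights. The next lemma is essentially known [11], [12], [13], and we include a proof for completeness. The leverage scores of a subspace are the diagonal entries of its projector.

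**Lemma 5.** *Let $\mathcal U\subseteq\mathbb R^n$ have dimension $\nu$, and let $\tau>0$. There is a $d\in[0,1]^n$, with at most $2\nu/\tau$ entries different from $1$, such that $D_d\,\mathcal U$ has all leverage scores at most $\tau$. If deleting any $t\ge1$ coordinates lowers the dimension by less than $\tau t$, then $d$ can be taken strictly positive.*

*Proof.* Assume first the extra hypothesis. Then for some $\tau_0<\tau$, deleting $t$ coordinates lowers the dimension by at most $\tau_0t$. Let $U$ be a basis matrix of $\mathcal U$, and minimize

$$\varphi(y)=\log\big|U^\top\operatorname{diag}[e^{-y}]U\big|+\tau\sum_iy_i\qquad\text{over }y\ge0.$$

Choose a row basis of $U$ greedily, in increasing order of $y_i$. For each $x\ge0$, the number of its members with $y_i>x$ equals the loss of dimension on deleting $\{i:y_i>x\}$. Integrating over $x$, the sum of $y_i$ over this basis is at most $\tau_0\sum_iy_i$.

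The Cauchy–Binet formula now gives $\varphi(y)\ge(\tau-\tau_0)\sum_iy_i-O_U(1)$, so a minimizer exists. Put $d=e^{-y/2}$ there. The derivative $\partial\varphi/\partial y_i$ equals $\tau$ minus the $i$th leverage score of $D_d\,\mathcal U$. Thus every score is at most $\tau$, with equality when $d_i<1$. Since the scores sum to $\nu$, at most $\nu/\tau$ indices have $d_i<1$.

In general, choose a largest set $\mathcal I_0$ that maximizes the loss of dimension on deleting it minus $\tau|\mathcal I_0|$. Comparison with the empty set gives $|\mathcal I_0|\le\nu/\tau$. The extra hypothesis holds on the remaining coordinates. Set $d=0$ on $\mathcal I_0$ and apply the first case. $\square$

### Proof of Proposition 2

We have $|\mathcal H|\le c/s'$ and $\dim\mathcal V\le2\ell'|\mathcal H|$. Hence $\dim\mathcal U\le3c/(\delta^2w)$.

At most $c/s$ rows of $E^*$ have more than $s$ nonzeros. Set $\omega=0$ on these rows, and apply Lemma 5 to the restriction of $\mathcal U$ to the others. The resulting $\omega$ is admissible, and $\Pi_{ii}\le\tau$ for all $i$.

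Let $\mathcal I=\{i:\omega_i<1\text{ or }\chi_i>s\}$. By Lemma 4(a),

$$|\mathcal I|\lesssim\frac cs+\frac{\dim\mathcal U}\tau+\frac{k'|\mathcal H|}s\lesssim\frac c{\delta^4k}.$$

Lemma 4(c) gives $u_i=1$ for $i\notin\mathcal I$. The transposed argument gives a set $\mathcal J\supseteq\mathcal H$ with $|\mathcal J|\lesssim c/(\delta^4k')$, outside which $v_j=1$.

For $i\notin\mathcal I$ and $j\notin\mathcal J$, Lemma 4(a) and (17) give $|H_{ij}|\le1$ and $|M_{ij}|\le3$. This proves the first assertion.

Now let $\varepsilon=0$. The support claim follows from Lemma 4(b). If $\gamma_{ij}>0$, then $R_{ij}^2=g_{ij}$, so

$$1\le(1+\gamma_{ij})g_{ij}\le R_{ij}^2+2t_{ij}.$$

Thus $E$ has at most $3k$ nonzeros per row and $3k'$ per column. It follows that

$$\|E\|_0\le\|E^*\|_0+3k|\mathcal I|+3k'|\mathcal J|\lesssim c/\delta^4.$$

The entries of $\Omega M_{\mathcal G}$ are at most $3$ in size, and they vanish outside the supports of $E$ and $E^*$. Hence

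$$\|\Theta\|_F^2\le\|\Omega M_{\mathcal G}\|_F^2+\sum_i\chi_i\lesssim c/\delta^4.$$

Let $x_1,\dots,x_p$ be orthonormal eigenvectors of $\Psi_c$ spanning its range, so that $p\ge\operatorname{rank}[Z]$. Split each as

$$x_a=\Omega(I-\Pi)x_a+\Omega\Pi x_a+(I-\Omega)x_a.$$

Bound $\mathcal E$ on the three parts by Lemma 3(a), by (17), and by the trace, respectively. Together with Lemma 3(b), this gives

$$pw\le\sum_a\mathcal E(x_a)\lesssim ps+\|\Theta\|_F^2+w\dim\mathcal U+\sum_i(1-\omega_i)^2\mathcal E(e_i).$$

The last sum is at most $k|\mathcal I|$, so $pw\lesssim ps+c/\delta^4$. Since $s\le\delta^6w$, we conclude that $pw\lesssim c/\delta^4$. $\square$

### Proof of Proposition 3

Write $r=\operatorname{rank}[Z^*]$.

**Uniqueness.** Consider another decomposition $(Z^*+N,E^*-N)$ with $N\ne0$. Suppose $N$ has $a$ rows with more than $k$ nonzeros and $a'$ columns with more than $k'$ nonzeros. Put $b=ka+k'a'$, so that $\|N\|_0\ge b/2$.

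Delete these rows and columns from $N$ and $Z^*$ to obtain $N_0$ and $Z_0$. Let $p=\operatorname{rank}N_0$. Then $N_0$ has at most $k'p$ nonzero rows and $kp$ nonzero columns. Delete these from $Z_0$ as well, to obtain $Z_1$. By the hypothesis and Sylvester's rank inequality,

$$\operatorname{rank}Z_1\ge r-\eta,\qquad\eta=\frac{s(a+k'p)+s'(a'+kp)}w=\frac{\delta^2(b+2kk'p)}w.$$

In $Z_0+N_0$, pivot on a maximal nonsingular submatrix of $Z_1$. The matrix $N_0$ vanishes on the pivot rows and columns. So the Schur complement is the sum of a matrix of rank $p$ and one of rank at most $\eta$. Therefore $\operatorname{rank}[Z^*+N]\ge r+p-2\eta$.

The supports of $N$ and $E^*$ share at most $sa+s'a'+sk'p=\delta^2(b+kk'p)$ entries. Hence the cost in (1) rises by at least

$$w(p-2\eta)+\frac b2-2\delta^2(b+kk'p)=\Big(\frac12-4\delta^2\Big)b+(w-6\delta^2kk')p.$$

This is positive, because $b$ and $p$ are not both zero.

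**Error bound.** Here $\mathcal H$ is empty, so $\mathcal U=\operatorname{range}K^*$ and every $\chi_i=0$. By Lemma 5, there is a $d\in(0,1]^n$ such that $D_dZ^*$ has row leverage scores at most $\tau$. Choose $d'$ similarly for the columns, and put $\kappa=1/(\min d\cdot\min d')$. If $Z^*$ already satisfies the leverage bounds, take $d$ and $d'$ to be all ones.

Given a near-stationary point, let $\beta=\min_iu_i/d_i$, attained at $i_0$. Put $\omega_i=\beta d_i/u_i$. Then $\omega\le\mathbf 1$, $\omega_{i_0}=1$ and $\Omega\,\mathcal U=\operatorname{range}(D_dZ^*)$. So $\omega$ is admissible, and Lemma 4(c) gives $u_{i_0}=1$.

It follows that $\beta=1/d_{i_0}\ge1$. Hence $u_i\ge\omega_iu_i\ge d_i$ for every $i$. By symmetry, $v_j\ge d_j'$ for every $j$. Lemma 4(a) now gives

$$d_id_j'|Z_{ij}-Z_{ij}^*|\le\omega_iu_iv_j|Z_{ij}-Z^*_{ij}|=\sqrt\lambda\,|\omega_iH_{ij}|\le\sqrt\lambda.$$

The bound for $E$ follows from $E^*-E=Z-Z^*+\sqrt\lambda D_u^{-1}RD_v^{-1}$ and (17).

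**Rank and support.** Let $\varepsilon=0$. The following estimates are uniform over stationary points.

By the error bound, $\|H\|_\infty\le\kappa$. Also $\|BK\|=\frac12\|PW_c\|\le\sqrt w$. So $\|BK^*\|$ is bounded independently of $\lambda$.

If $r\ge1$, the least nonzero singular value of $K^*$ is at least $\sigma_r(Z^*)/(\kappa\sqrt\lambda)$. For small $\lambda$, the projector $\Pi$ onto $\operatorname{range}K^*$ therefore satisfies $\|B\Pi\|\le\sqrt\ell$. This is trivial if $r=0$. Then

$$\|\Pi e_i\|\le\|Pe_i\|+\|\Pi Be_i\|\le2\sqrt\ell,$$

so $\omega=\mathbf 1$ is admissible.

Lemma 4(b) gives $\operatorname{supp}E\subseteq\operatorname{supp}E^*$. For small $\lambda$, the error bound gives the reverse inclusion and $\operatorname{rank}[Z]\ge r$.

By Lemma 3(a) and (21), every $x$ with $\Pi x=0$ and $\|x\|\le1$ satisfies

$$\mathcal E(x)\lesssim s+\|M\|^2\lesssim\delta^2w.\tag{23}$$

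By the Courant–Fischer theorem, the $(r+1)$st largest eigenvalue $\zeta$ of $P$ is then at most $1/2$.

Suppose $\zeta>0$, with unit eigenvector $x$. Then $\|\Pi x\|=\|\Pi Bx\|/(1-\zeta)\le2\sqrt\ell$. By (17) and (23), $\mathcal E(x)\lesssim\delta^2w$, which contradicts Lemma 3(b). Hence $\operatorname{rank}[Z]\le\operatorname{rank}\Psi_c\le r$. $\square$

### Proof of Proposition 1

**First part.** The decomposition $(0,Y)$ has cost $2$, and any $Z\ne0$ costs at least $3$.

Subtract the constant $18\log(\lambda/2)$ from (3), distributed equally over its six log-determinants. Each term is then non-negative, and the log-determinants total at least $2\sum_{i,j}\log(1+\gamma_{ij}/\lambda)$.

The choice $\Psi_c=e_1e_1^\top$, $\Psi_r=0$, $\Gamma=0$ has value $3\log(1/\lambda)+O(1)$. So at a global minimizer, the posterior mean $\vec e=\operatorname{diag}[\vec\gamma]\Sigma_y^{-1}\vec y$ satisfies

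$$\sum_{\gamma_{ij}>0}E_{ij}^2/\gamma_{ij}\le\vec y^{\,\top}\Sigma_y^{-1}\vec y=O(\log(1/\lambda)).$$

Suppose $E\to Y$ along a sequence $\lambda\to0$. Then $\gamma_{11}$ and $\gamma_{12}$ are at least a constant times $1/\log(1/\lambda)$. The value is therefore at least $(4-o(1))\log(1/\lambda)$, a contradiction.

**Second part.** Put $X=Y/\sqrt\lambda$, measure hyperparameters in units of $\lambda$, and minimize out $S$. Up to a constant, both objectives arise from

$$\sum_{i,j}\frac{(X-K)_{ij}^2}{1+\gamma_{ij}}+\mathcal Q(K,\Psi_c,\Psi_r)+\Phi.\tag{24}$$

For (5), $\mathcal Q=q(K,\Psi_c)+q(K^\top,\Psi_r)$. For (3), $\mathcal Q$ is the minimum of $q(K_c,\Psi_c)+q(K_r^\top,\Psi_r)$ over $K_c+K_r=K$, and $K$ is minimized out [1, Eq. (39)]. In that case the optimal $K$ is continuous in the hyperparameters, so it suffices to find a local minimizer of (24).

Minimize (24) on the face $\Gamma=0$. Projecting $K,\Psi_c,\Psi_r$ onto the column and row spaces of $Y$ increases no term. For $\mathcal Q$, this follows from the supremum that defines $q$. So we may choose a minimizer supported on these spaces. Its value is $O(\log(1/\lambda))$.

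Put $R=X-K$. For small $\lambda$, the matrix $K$ has the same row space as $Y$, and $\|K^\dagger\|=O(\sqrt\lambda)$. Thus $X=AK$ for the invertible matrix $A=I+RK^\dagger$.

Replace $(K,\Psi_c)$ by $(AK,A\Psi_cA^\top)$. This removes the term $\|R\|_F^2$, and raises $\mathcal Q+\Phi$ by at most $O(\sqrt\lambda\,\|R\|_F\log(1/\lambda))$. Minimality therefore forces $R\to0$.

The derivative of (24) in $\gamma_{ij}$ at this point is $(1-P_{ii})+(1-Q_{jj})-R_{ij}^2$. Here $P_{ii}$ is at most the $i$th row leverage score of $Y$, which is below $1$ by hypothesis. For small $\lambda$, all these derivatives are positive at the point, and hence on a neighborhood of it. The minimizer on the face is therefore a local minimizer of (24). It has $E=0$ and $Z=Y-\sqrt\lambda R\to Y$. $\square$

## REFERENCES

[1] T.-H. Oh, Y. Matsushita, I. S. Kweon and D. Wipf. Pseudo-Bayesian robust PCA: Algorithms and analyses. arXiv:1512.02188.

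[2] E. J. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 58(3), 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 21(2), 2011.

[4] D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 57(11), 2011.

[5] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. arXiv:1410.7660.

[6] R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. arXiv:1704.00708.

[7] S. Fattahi and S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. arXiv:1812.11466.

[8] P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

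[9] D. Wipf. Non-convex rank minimization via an empirical Bayesian approach. arXiv:1207.2440.

[10] S. Wang, T. Zhang and Z. Zhang. Adjusting leverage scores by row weighting: A practical approach to coherent matrix completion. arXiv:1412.7938.

[11] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099.

[12] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4), 2002.

[14] P. J. Huber. *Robust Statistics*. Wiley, 1981.

[15] M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proc. American Control Conference*, 2003.
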